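\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\Hes}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{The Agreement Value of Geometric Mean Consensus Determines Every Normalized Network Except the Directed Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value on which a linear consensus network agrees depends on the graph only through its Perron vector. In this paper we ask how much of the graph is retained by the polynomial protocol of Mangesius, Xue and Hirche, in which each agent moves toward a weighted geometric mean of its neighbors. We consider strongly connected digraphs without self-loops. Among those with normalized weights, we prove that the agreement value, as a function of the initial state, determines every arc and every weight. There is exactly one exception: all directed cycles compute the arithmetic mean. Apart from this exception, the exact agreement values of $2n(n-2)+1$ generic initial states identify every normalized network on $n$ nodes. We also give explicit inversion formulas in two cases: normalized networks that remain strongly connected when any one node is removed, and undirected networks with arbitrary positive weights on at least three nodes.
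\end{abstract}

\section{Introduction}

On a fixed, strongly connected graph, a linear consensus protocol converges to a weighted arithmetic mean of the initial state, with weights given by the Perron vector \cite{OSM}. Everything else about the graph is lost in the limit. Many non-linear protocols share this feature, either because they conserve the same linear quantity \cite{LiuChen} or because they are designed to compute one prescribed function on all admissible graphs \cite{Bauso,Cortes}. This paper concerns a protocol with the opposite behavior.

Mangesius, Xue and Hirche \cite{MXH} introduced three protocols built on the geometric mean. For two of them they computed the limit, which again sees only the Perron vector. The third is the polynomial protocol. For normalized weights it reads
\[
\dot x_i=-x_i+\prod_j x_j^{w_{ij}} .
\]
They proved its convergence on balanced graphs and conjectured bounds for its limit, for which they had no formula. We study the inverse problem. Through its limit, each graph defines a mean of $n$ positive numbers. \emph{Can two different graphs define the same mean?} In other words, can an observer who knows the initial states, and who sees only the number on which the agents finally agree, tell who listens to whom and with what weight?

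Network reconstruction has a large literature; see \cite{Timme} for a survey. Linear networks can be recovered from noise-driven trajectories \cite{SP} or from transients \cite{vW}. The closest work known to us is that of Sharf and Zelazo \cite{SZ}, who recover undirected non-linear networks from steady states by applying constant inputs and measuring the outputs of the agents. Vizuete and Hendrickx \cite{VH1,VH2} showed that non-linearity can make identification easier, in a setting with known topology and external excitation; see \cite{AVHM} for acyclic networks in continuous time. These results do not apply to our question. Here there is no input, no transient is observed, the topology is unknown, and each experiment returns a single number. To our knowledge, the question has not been considered for the polynomial protocol.

Throughout, graphs are strongly connected and have no self-loops. Our contributions are the following.
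(i) We prove that two distinct normalized networks define the same mean if and only if both are directed cycles (Theorem~\ref{thm:main}). This is the main result. It requires neither balance nor generic weights.
(ii) We deduce that, apart from this exception, $2n(n-2)+1$ generic experiments with exact measurements identify all normalized networks, while fewer than $n(n-2)$ fixed experiments do not (Corollary~\ref{cor:exp}).
(iii) For normalized networks that remain strongly connected when any one node is removed, we read the weights from the growth exponents of the mean at the boundary of the orthant (Theorem~\ref{thm:exp}).
(iv) For undirected networks with arbitrary positive weights and $n\ge3$, we read the weights from the Hessian of the mean at consensus (Theorem~\ref{thm:und}). For directed networks this Hessian is not sufficient.

The paper proceeds as follows. Section~\ref{sec:pre} fixes notation and collects facts on concave functions. Sections~\ref{sec:near} and~\ref{sec:bdry} describe the mean near consensus and near the boundary of the orthant. Section~\ref{sec:id} proves the main result and draws its consequences.

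\section{Preliminaries}\label{sec:pre}

In this section we define the mean computed by a network and record some elementary convex analysis.

\subsection{Networks and the polynomial protocol}

A \emph{network} on $N=\{1,\dots,n\}$, $n\ge2$, is a non-negative irreducible matrix $\W=[w_{ij}]$ with zero diagonal. We draw an arc $i\to j$ when $w_{ij}>0$, that is, when $i$ listens to $j$. This is opposite to the orientation of branches in \cite{MXH}. Put $d_i=\sum_jw_{ij}$, $\D=\mathsf{diag}\{d_i\}$ and $\Lap=\D-\W$. The Perron vector $\bm q>0$ is defined by $\bm q^\top\Lap=\bm0$ and $\bm q^\top\one=1$. A network is \emph{normalized} if $\D=\I$, \emph{balanced} if $\one^\top\Lap=\bm 0$, and \emph{undirected} if $\W=\W^\top$. It is a \emph{directed cycle} if $\W$ is a permutation matrix, which is then cyclic.

For non-empty $S\subseteq N$, let $\W_S$ be the principal submatrix on $S$. We call $S$ \emph{strongly connected} if the digraph of $\W_S$ is; single nodes count as strongly connected. For a positive vector $\bm z$ indexed by $S$ we write $\bm z^{\bm w_i}=\prod_{j\in S}z_j^{w_{ij}}$. Logarithms of vectors and inequalities between vectors are taken componentwise, and $\bm e_i$ is the $i$th unit vector.

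The polynomial protocol is
\begin{equation}\label{eq:prot}
\dot x_i=-x_i^{d_i}+\bm x^{\bm w_i},\qquad \bm x(0)\in\R^n_{>0}.
\end{equation}
For balanced networks, the convergence statement below is \cite[Thm.~1]{MXH}. We use the same reduction to a linear system.

\begin{lemma}[Consensus function]\label{lem:an}
The solution of \eqref{eq:prot} starting at $\bm x$ converges to $M_\W(\bm x)\one$, where $\min_ix_i\le M_\W(\bm x)\le\max_ix_i$. The function $M_\W(\bm x)$ is real-analytic, jointly in $\bm x$ and the non-zero weights, and $\nabla M_\W(\one)=\bm q$.
\end{lemma}

\begin{proof}
With $\bm u=\ln\bm x$ the protocol becomes
\[
\dot u_i=e^{(d_i-1)u_i}\big(e^{-(\Lap\bm u)_i}-1\big)=-g_i(\bm u)(\Lap\bm u)_i ,
\]
where $g_i$ is positive and analytic. Hence $\max u_i$ does not increase, $\min u_i$ does not decrease, and the $g_i$ are bounded above and away from zero along the solution. This is a linear time-varying consensus system, and it converges to some $\bar u\one$ \cite{Moreau}.

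In the coordinates $u_1$ and $\bm v=(u_i-u_1)_{i\ge2}$ we have $\dot{\bm v}=\mathbf A(\bm u,\W)\bm v$ and, locally, $|\dot u_1|\le C|\bm v|$. The matrix $\mathbf A(\bar u\one,\W)$ is Hurwitz, since it is induced on $\R^n/\R\one$ by the negative of an irreducible Laplacian. Therefore $\bm v$ decays exponentially, uniformly for complex states and weights near $(\bar u\one,\W)$. On such a neighborhood $\lim_t u_1(t)$ is a uniform limit of holomorphic functions. Composing with the flow over a finite time proves analyticity everywhere. Finally, $M_\W$ is constant along solutions and $M_\W(c\one)=c$. Linearizing at $\one$ gives $\nabla M_\W(\one)^\top\Lap=\bm0$ and $\nabla M_\W(\one)^\top\one=1$.
\end{proof}

We call $M=M_\W$ the \emph{consensus function}. On a directed cycle, \eqref{eq:prot} is linear and conserves $\sum_ix_i$, so $M$ is the arithmetic mean.

\subsection{Concave functions on the orthant}

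Call $\tau:\R^S_{>0}\to\R$ \emph{admissible} if it is concave and non-decreasing, is bounded below outside every neighborhood of the origin, and tends to $+\infty$ as $\max_iz_i\to\infty$. Recall that concave functions are locally Lipschitz and almost everywhere differentiable \cite{Rock}.

\begin{lemma}[Boundary behavior of supergradients]\label{lem:conc}
An admissible $\tau$ extends continuously to $\R^S_{\ge0}\setminus\{\bm0\}$. Let $\bm\mu$ denote any supergradient of $\tau$ at $\bm z\in\R^S_{>0}$.
\begin{enumerate}
\item[(a)] For each compact $K\subset\R^S_{\ge0}\setminus\{\bm0\}$ there is $C>0$ such that $C^{-1}\le\mu_i\le C/z_i$ for $\bm z\in K$.
\item[(b)] If $\bm z\to\bm z^0\ne\bm0$ and $z^0_i=0$, then $z_i\mu_i\to0$.
\item[(c)] Split the coordinates as $\bm z=(\bm y,\bm\eta)$. If $\tau(\bm0,\cdot)$ is differentiable at $\bm\eta^0>0$, then the $\bm\eta$-part of $\bm\mu$ tends to its gradient there as $\bm z\to(\bm0,\bm\eta^0)$.
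\end{enumerate}
\end{lemma}

\begin{proof}
On the boundary set $\tau(\bm z)=\inf_{\epsilon>0}\tau(\bm z+\epsilon\one)$. The extension is finite, concave and non-decreasing. Points close to $\bm z$ lie between $(1-\epsilon)\bm z$ and $\bm z+\epsilon\one$, and $\tau((1-\epsilon)\bm z)\to\tau(\bm z)$ by concavity along the ray. This proves continuity. For $\Lambda>0$ we have
\[
\Lambda\mu_i\ge\tau(\bm z+\Lambda\bm e_i)-\tau(\bm z),\qquad
\tfrac12z_i\mu_i\le\tau(\bm z)-\tau(\bm z-\tfrac12z_i\bm e_i).
\]
With $\Lambda$ large, these inequalities give (a) and (b). In (c), the $\bm\eta$-part of $\bm\mu$ is bounded by (a), and each of its limit points is a supergradient of $\tau(\bm0,\cdot)$ at $\bm\eta^0$.
\end{proof}

\section{The consensus function near consensus}\label{sec:near}

In this section we show that second-order information recovers undirected networks, whether or not they are normalized.

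\begin{theorem}[Undirected networks]\label{thm:und}
Let $\W$ be an undirected network, let $s=\sum_id_i$, and let $\Hes$ be the Hessian of $M_\W$ at $\one$. Then
\begin{equation}\label{eq:hess}
\Hes=-\frac1{2n}(\D+\W)+\frac{s}{n^3}\one\one^\top .
\end{equation}
Consequently, for $n\ge3$,
\[
w_{ij}=-2n[\Hes]_{ij}-\frac{4}{n-2}\operatorname{tr}\Hes,\qquad i\ne j .
\]
\end{theorem}

\begin{proof}
Assume at first only that $\W$ is balanced, and write $\bm x=\one+\bm v=e^{\bm u}$. Then $\nabla M=\one/n+\Hes\bm v+O(|\bm v|^2)$ and $\dot{\bm x}=-\Lap\bm v+O(|\bm v|^2)$. Moreover,
\[
\sum_i\dot x_i=\sum_i\big(e^{(\W\bm u)_i}-e^{d_iu_i}\big)=\tfrac12\bm v^\top(\W^\top\W-\D^2)\bm v+O(|\bm v|^3).
\]
The quadratic terms of $\nabla M\cdot\dot{\bm x}=0$ and $M(c\one)=c$ give
\begin{equation}\label{eq:lyap}
n(\Hes\Lap+\Lap^\top\Hes)=\W^\top\W-\D^2,\qquad \one^\top\Hes\one=0 .
\end{equation}
These equations have only one solution. Indeed, a difference $\mathbf K$ of two solutions satisfies $\mathbf K=e^{-t\Lap^\top}\mathbf Ke^{-t\Lap}$, which tends to $n^{-2}(\one^\top\mathbf K\one)\one\one^\top=\mathbf 0$. For symmetric $\W$, substitution shows that \eqref{eq:hess} solves \eqref{eq:lyap}. Its trace is $-s(n-2)/(2n^2)$, and the formula for $w_{ij}$ follows.
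\end{proof}

\begin{remark}[The conjectured lower bound]
The simulations in \cite{MXH} suggested that, on normalized balanced graphs, $M$ is at least the arithmetic-geometric mean of the arithmetic and geometric means of the initial state. This does not hold in general. Let $\W$ be normalized and undirected, with $\W\bm v=\lambda\bm v$, $\bm v\perp\one$ and $|\bm v|^2=n$. At $\one+\epsilon\bm v$ the proposed bound is $1-\epsilon^2/4+O(\epsilon^3)$, whereas \eqref{eq:hess} gives $M=1-(1+\lambda)\epsilon^2/4+O(\epsilon^3)$. The bound thus fails if $\lambda>0$, for instance on the ring with five nodes and weights $1/2$.
\end{remark}

\begin{remark}[The Hessian misses orientation]\label{rem:circ}
If $\W$ is circulant, then by uniqueness so is the solution of \eqref{eq:lyap}. It commutes with $\Lap$ and $\Lap^\top$, and hence also solves \eqref{eq:lyap} for $\W^\top$. A circulant network and its reversal therefore agree to second order at $\one$.
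\end{remark}

\section{The consensus function near the boundary}\label{sec:bdry}

From now on all networks are normalized. In this section we determine how $M$ behaves when a strongly connected group of agents starts close to zero.

\subsection{Concavity and frozen subsystems}

A curve $\bm x(t)$ solves \eqref{eq:prot} if and only if $e^t\bm x(t)$ is an integral curve of
\[
Y=\sum_{i\in N}\bm x^{\bm w_i}\partial_i .
\]
We denote the flow of $Y$ by $\varphi_t$ and let vector fields act on functions by differentiation. The components of $Y$ are non-decreasing functions. Thus Kamke's comparison principle applies \cite{Smith}: a positive subsolution that starts below a positive supersolution stays below it.

Let $S$ be a non-empty proper subset of $N$, and write $\bm x=(\bm z,\bm\xi)$ with $\bm z$ indexed by $S$. Freezing $\bm\xi>0$ gives the field
\[
Y_S=\sum_{i\in S}\bm\xi^{\bm w_i}\bm z^{\bm w_i}\partial_i ,
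\]
to which the comparison principle also applies. Since $\W$ is irreducible, $\W_S$ has spectral radius less than one. Define $\bm h\ge\one$ and $\bm c>0$ by
\begin{equation}\label{eq:hc}
(\I-\W_S)\bm h=\one,\qquad \big[(\I-\W_S)\ln\bm c\big]_i=\ln\bm\xi^{\bm w_i}-\ln h_i .
\end{equation}
Here $h_i$ is the expected number of steps that the Markov chain with transition matrix $\W$, started at $i$, needs to leave $S$. Substitution shows that
\[
\zeta_i(t)=c_it^{h_i},\qquad t>0,
\]
is an integral curve of $Y_S$. We measure the size of $\bm z$ by the time at which this curve first dominates it,
\[
\rho(\bm z)=\max_{i\in S}(z_i/c_i)^{1/h_i}.
\]
All coordinates increase along $\varphi_t$, so the $S$-part of $\varphi_t(\bm z,\bm\xi)$ is a supersolution for $Y_S$. Every $\bm z>0$ lies above $\bm\zeta(\epsilon)$ for some $\epsilon>0$. Hence
\begin{equation}\label{eq:low}
\varphi_t(\bm z,\bm\xi)\ge(\bm\zeta(t),\bm\xi).
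\end{equation}

\begin{lemma}[Concavity]\label{lem:adm}
The function $M$ is homogeneous of degree one. Its logarithm $\Phi=\ln M$ is admissible and satisfies $Y\Phi=1$.
\end{lemma}

\begin{proof}
We have $M(\bm x)\one=\lim_te^{-t}\varphi_t(\bm x)$. This gives homogeneity and $M(\varphi_t(\bm x))=e^tM(\bm x)$, that is, $Y\Phi=1$. The components of $Y$ are concave and non-decreasing. These properties pass to the Picard iterates as functions of the initial state, and hence to $\varphi_t$, $M$ and $\Phi$. Finally, \eqref{eq:low} with $S=N\setminus\{k\}$ shows that $M(\bm x)\ge e^{-1}\min_i\varphi_1(\bm x)_i$ is bounded away from zero on $\{x_k=1\}$. By homogeneity, $M(\bm x)\ge C^{-1}\max_kx_k$ for some $C>0$.
\end{proof}

\subsection{The boundary law}

Call $\bm\xi$ \emph{regular} if $\Phi(\bm0,\cdot)$ is differentiable at $\bm\xi$. Almost every $\bm\xi$ is regular. We study the increment
\[
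F(\bm z)=\Phi(\bm z,\bm\xi)-\Phi(\bm0,\bm\xi).
\]

\begin{proposition}[Boundary law]\label{prop:law}
Let $S\subsetneq N$ be strongly connected and let $\bm\xi$ be regular. Then $Y_SF(\bm z)$ tends to a limit $\vartheta>0$ as $\bm z\to\bm0$, and
\begin{equation}\label{eq:law}
\kappa\vartheta\rho(\bm z)\le F(\bm z)\le2\vartheta\rho(\bm z)
\end{equation}
for all sufficiently small $\bm z\ge0$. The constant $\kappa>0$ depends only on $\W_S$.
\end{proposition}

\begin{proof}
Put $\theta_i=\bm x^{\bm w_i}\partial_i\Phi>0$ and $\theta_S=\sum_{i\in S}\theta_i$. Since $Y\Phi=1$,
\[
Y_SF(\bm z)=\theta_S(\bm z,\bm\xi)=1-\sum_{i\notin S}\bm\xi^{\bm w_i}\bm z^{\bm w_i}\partial_i\Phi(\bm z,\bm\xi).
\]
By Lemma~\ref{lem:conc}(c), this has a limit $\vartheta\ge0$.

To see that $\vartheta>0$, put $r_i=\bm x^{\bm w_i}/x_i=Y\ln x_i$. Differentiating $Y\Phi=1$ gives $Y\partial_j\Phi=-\sum_i\theta_iw_{ij}/x_j$, and therefore
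\[
Y\theta_j=\sum_i(\theta_jw_{ji}r_i-\theta_iw_{ij}r_j).
\]
In the sum over $j\in S$ the terms with $i\in S$ cancel, so $Y\theta_S\le\theta_S\sum_{i\notin S}r_i$. Thus $\theta_S/\prod_{i\notin S}x_i$ does not increase along $\varphi_t$. For bounded $\bm z$, the point $\varphi_1(\bm z,\bm\xi)$ stays in a compact subset of the open orthant, by \eqref{eq:low}. There the quotient has a positive minimum, which proves $\vartheta>0$.

It suffices to prove \eqref{eq:law} for $\bm z>0$, by continuity. Write $\rho=\rho(\bm z)$. Integration along $\bm\zeta$ gives
\begin{equation}\label{eq:Fz}
F(\bm\zeta(t))=(\vartheta+o(1))t,\qquad t\to0 .
\end{equation}
Since $\bm z\le\bm\zeta(\rho)$, the upper bound follows.

For the lower bound, let $\bm z(t)$ be the integral curve of $Y_S$ starting at $\bm z$, and put $v_i(s)=z_i(\rho s)/\zeta_i(\rho)$. Then $\dot v_i=h_i\bm v^{\bm w_i}$ and $\bm v(0)\le\one$, with $v_{i_0}(0)=1$ for some $i_0$. Comparison gives $s^{h_i}\le v_i(s)\le(1+s)^{h_i}$, and integration then gives $v_{i_0}(s)\ge s^{h_{i_0}}+1$.

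This surplus spreads through $S$. Suppose that $v_j(s)\ge s^{h_j}+\beta_j(s)$ with $\beta_j>0$ on $(0,1]$, and that $i\to j$. Then $v_i(s)\ge s^{h_i}+\beta_i(s)$, where
\[
\beta_i(s)=\int_0^sh_i\sigma^{h_i-1}\Big[\big(1+\beta_j(\sigma)\sigma^{-h_j}\big)^{w_{ij}}-1\Big]\,\mathrm d\sigma>0 .
\]
Every node has a path to $i_0$ inside $S$. Hence $v_i(1)\ge(1+2\kappa)^{h_i}$ for all $i$, with some $\kappa>0$ that depends only on $\W_S$. This means that $\bm z(\rho)\ge\bm\zeta((1+2\kappa)\rho)$. Also $\bm z(t)\le\bm\zeta(2\rho)$ for $t\le\rho$, so $Y_SF=\vartheta+o(1)$ along this piece of the curve. With \eqref{eq:Fz} we obtain
\[
F(\bm z)=F(\bm z(\rho))-(\vartheta+o(1))\rho\ge(2\kappa\vartheta+o(1))\rho . \qedhere
\]
\end{proof}

\subsection{Reconstruction from boundary exponents}

Let $p_{jk}$ be the mean first passage time of the chain from $j$ to $k$, with $p_{kk}=0$, and let $\mathbf P=[p_{jk}]$. That $\mathbf P$ determines the chain is classical \cite[Ch.~IV]{KS}. The boundary law lets us read $\mathbf P$ from $M$.

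\begin{theorem}[Explicit reconstruction]\label{thm:exp}
Let $\W$ be a normalized network for which every set $N\setminus\{k\}$ is strongly connected. Then, for $j\ne k$,
\[
\frac1{p_{jk}}=\lim_{\epsilon\to0}\frac{\ln\big(M(\bm e_k+\epsilon\bm e_j)-M(\bm e_k)\big)}{\ln\epsilon},
\]
where $M$ is extended by continuity. With $\bm q=\nabla M(\one)$,
\[
\W=\I-\big(\one\one^\top-\mathsf{diag}\{1/q_k\}\big)\mathbf P^{-1}.
\]
\end{theorem}

\begin{proof}
Take $S=N\setminus\{k\}$, so that $h_j=p_{jk}$. The scalar $\xi=1$ is regular by homogeneity, and \eqref{eq:law} at $\bm z=\epsilon\bm e_j$ gives the limit.

Next, $(\I-\W)\mathbf P=\one\one^\top-\mathsf{diag}\{1/q_k\}$. Off the diagonal this is \eqref{eq:hc}, and the diagonal is forced by $\bm q^\top(\I-\W)=\bm0$. If $\mathbf P\bm v=\bm0$, this identity makes $\bm v$ a multiple of $\bm q$. Since $\mathbf P\bm q>0$, the matrix $\mathbf P$ is invertible.
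\end{proof}

\begin{example}[Orientation of a triangle]
Let $n=3$, $w_{i,i+1}=2/3$ and $w_{i,i-1}=1/3$, with indices modulo three. By Remark~\ref{rem:circ}, $\W$ and $\W^\top$ have the same Hessian at consensus. Their passage times $p_{12}$ are $12/7$ and $15/7$. Thus $M(\epsilon,1,0)-M(0,1,0)$ is of order $\epsilon^{7/12}$ for $\W$ and of order $\epsilon^{7/15}$ for $\W^\top$.
\end{example}

\section{Identifiability of normalized networks}\label{sec:id}

In this section we treat all normalized networks. Primes mark the objects that belong to a second network $\W'$.

\subsection{Two networks with the same consensus function}

\begin{lemma}[Comparison on a proper subset]\label{lem:two}
Let $\W,\W'$ be normalized networks with $M_\W=M_{\W'}$, and let $S\subsetneq N$ be strongly connected for $\W$.
\begin{enumerate}
\item[(a)] We have $\W'_S\bm h\ge\W_S\bm h$.
\item[(b)] If $\W_S=\W'_S$, then the rows of $\W-\W'$ indexed by $S$ are all equal.
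\item[(c)] If $S$ is also strongly connected for $\W'$, then $\bm h=\bm h'$. Moreover, for each regular $\bm\xi$ there is an admissible $\tau$ on $\R^S_{>0}$ with $Y_S\tau=\vartheta$ and $Y'_S\tau=\vartheta'$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F$ and the notion of regularity are the same for both networks. Fix a regular $\bm\xi$, write $t^{\bm h}\bm z=(t^{h_i}z_i)_{i\in S}$, and put $\tau_t(\bm z)=F(t^{\bm h}\bm z)/t$. Since $\rho(t^{\bm h}\bm z)=t\rho(\bm z)$, Proposition~\ref{prop:law} gives
\begin{equation}\label{eq:taut}
\kappa\vartheta\rho\le\tau_t\le2\vartheta\rho
\end{equation}
on any bounded set, once $t$ is small.

(a) By \eqref{eq:taut} there is $\Lambda$ with $\tau_t(\one+\Lambda\bm e_i)-\tau_t(\one)\ge1$ for all small $t$. Concavity yields $\partial_i\Phi(t^{\bm h}\one,\bm\xi)\ge t^{1-h_i}/\Lambda$. All terms of the sum $Y'\Phi=1$ are non-negative, so
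\[
\bm\xi^{\bm w'_i}\,t^{(\W'_S\bm h)_i+1-h_i}\le\Lambda
\]
for all small $t$. Hence $(\W'_S\bm h)_i\ge h_i-1=(\W_S\bm h)_i$.

(b) The two networks share $\bm h$ and $\kappa$. Evaluating \eqref{eq:law} for both at $\bm z=\epsilon\bm e_i$ gives
\[
\big|\ln c_i-\ln c'_i-h_i\ln(\vartheta/\vartheta')\big|\le h_i\ln(2/\kappa).
\]
Apply $\I-\W_S$ and use \eqref{eq:hc}. It follows that, for each $i\in S$, the quantity
\[
\sum_{j\notin S}(w_{ij}-w'_{ij})\ln\xi_j-\ln(\vartheta/\vartheta')
\]
is bounded uniformly over regular $\bm\xi$. The difference of two such quantities is a linear function of $\ln\bm\xi$ that is bounded on a dense set, so it vanishes.

(c) By (a), $(\I-\W'_S)\bm h\le\one$. The inverse of $\I-\W'_S$ is non-negative, so $\bm h\le\bm h'$, and equality follows by symmetry. The concave functions $\tau_t$ are locally uniformly bounded. Along some sequence $t\to0$ they therefore converge, locally uniformly on $\R^S_{>0}$, to a function $\tau$ \cite[Thm.~10.9]{Rock}. It is admissible by \eqref{eq:taut}. By \eqref{eq:hc}, $Y_S\tau_t(\bm z)=(Y_SF)(t^{\bm h}\bm z)\to\vartheta$ locally uniformly. Since $\bm h=\bm h'$, also $Y'_S\tau_t\to\vartheta'$. Both identities pass to the limit in the sense of distributions, and $\tau$ is locally Lipschitz.
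\end{proof}

\subsection{The classification}

We now consider a smallest strongly connected set on which two networks differ. Lemma~\ref{lem:two} forces both to consist there of the same blocks, placed around a cycle in different orders. Lie brackets then detect the order. The last step uses weighted dilations, a standard device in geometric control \cite{Hermes}.

\begin{theorem}[The consensus function determines the network]\label{thm:main}
Let $\W$ and $\W'$ be normalized networks on $N$. Then $M_\W=M_{\W'}$ on some non-empty open subset of $\R^n_{>0}$ if and only if $\W=\W'$ or both networks are directed cycles.
\end{theorem}

\begin{proof}
All directed cycles compute the arithmetic mean, so the condition is sufficient. Conversely, suppose that the two functions agree on an open set, and hence everywhere by Lemma~\ref{lem:an}. Assume, for a contradiction, that $\W\ne\W'$ and that the networks are not both directed cycles.

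\smallskip
\emph{Step 1: a minimal set.} Choose $S$ of smallest size such that $\W_S\ne\W'_S$ and $S$ is strongly connected for at least one network, say for $\W$. The set $N$ is a candidate, so $S$ exists.

We claim that $S$ is also strongly connected for $\W'$. Otherwise $S\neq N$, and $\W'_S$ has a strongly connected component $B\subsetneq S$ with no $\W'$-arc into $S\setminus B$. By minimality, $\W_B=\W'_B$. Some $i\in B$ has a $\W$-arc into $S\setminus B$, and then $(\W_S\bm h)_i>(\W'_S\bm h)_i$. This contradicts Lemma~\ref{lem:two}(a).

If $S\ne N$, fix a regular $\bm\xi$ and take $\tau$ from Lemma~\ref{lem:two}(c). If $S=N$, put $\bm h=\one$, $Y_S=Y$, $Y'_S=Y'$ and $\tau=\Phi$. In both cases
\begin{equation}\label{eq:Wh}
\W_S\bm h=\W'_S\bm h,\qquad\bm h>0,
\end{equation}
and $\tau$ is admissible, with $Y_S\tau$ and $Y'_S\tau$ constant almost everywhere.

Every iterated Lie bracket $V$ of $Y_S$ and $Y'_S$, of length at least two, thus satisfies $V\tau=0$ as a distribution, and so almost everywhere. There are countably many such brackets. Taking limits of gradients, we obtain at every $\bm z>0$ a supergradient $\bm\mu=\bm\mu(\bm z)$ of $\tau$ with
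\begin{equation}\label{eq:mu}
\bm\mu\cdot Y_S=\vartheta,\qquad\bm\mu\cdot V=0\quad\text{for all such }V ,
\end{equation}
where $\vartheta=1$ if $S=N$.

\smallskip
\emph{Step 2: blocks on a cycle.} From here on, arcs are those of $\W_S$ or $\W'_S$. Call an arc \emph{short} if it lies on a simple cycle, in its own graph, that misses a node of $S$. Call it \emph{long} otherwise. By minimality, the two matrices coincide on the node set of such a cycle. They therefore have the same short arcs, with the same weights. By \eqref{eq:Wh}, a long arc leaves a given node in one graph if and only if one does in the other. Since $\W_S\ne\W'_S$, both graphs have long arcs.

In either graph, take a long arc $i_s\to i_1$ and a shortest path $i_1\to i_2\to\dots\to i_s$. Together they form a cycle through all of $S$. Since the path is shortest, each arc outside this cycle points backward along the path, and is therefore short. The only forward arc across the cut between $i_p$ and $i_{p+1}$ is $i_p\to i_{p+1}$. If that arc is long, no short arc crosses the cut.

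The short arcs thus split $S$ into strongly connected \emph{blocks}, which are intervals of the path. Call the first node of a block its \emph{entry} and the last its \emph{exit}. The long arcs lead from the exit of each block to the entry of the next, in cyclic order.

The blocks, exits and entries are the same in both graphs. Indeed, the blocks are determined by the short arcs. The exits are the nodes that long arcs leave. The entry of a block $B$ is the only node of $B$ at distance $|B|-1$ from the exit along short arcs.

Call a node \emph{bad} if its rows in $\W_S$ and $\W'_S$ differ. A bad node is an exit. By \eqref{eq:Wh}, its long arcs in the two graphs end at different entries. The two cyclic orders therefore differ, and there are at least three blocks. Furthermore, \emph{every bad node is a block by itself}. For if a block $B$ has two or more nodes, its entry is not bad. Since $\W_B=\W'_B$, Lemma~\ref{lem:two}(b) shows that its exit is not bad either.

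\smallskip
\emph{Step 3: a chain ending at a bad node.} A node with an arc of weight one has no other outgoing arc in the whole network. If that arc is long, the node is a block by itself. Thus, if all long arcs of one graph have weight one, then $S=N$ and that network is a directed cycle. By assumption, one of the graphs has a long arc of weight less than one.

In that graph, start at a bad node and walk backward along arcs of weight one. We pass only through single-node blocks, and stop at a node $j_1$ whose incoming arc has weight less than one. Now walk forward from $j_1$ to the first bad node $j_k$, where $k\ge1$. The arcs $j_r\to j_{r+1}$, $r<k$, have weight one in both graphs. In each graph, every $j_r$ has exactly one incoming and one outgoing arc. Denote the arcs at the ends of the chain by
\[
f\xrightarrow{\,a\,}j_1,\quad j_k\xrightarrow{\,b\,}l\quad\text{in }\W_S,\qquad
f'\xrightarrow{\,a'\,}j_1,\quad j_k\xrightarrow{\,b'\,}l'\quad\text{in }\W'_S .
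\]
Then $l\ne l'$ and $\min\{a,a'\}<1$. Exchanging the networks if necessary, we assume $a\le a'$, so that $0<a<1$. None of $f,f',l,l'$ belongs to the chain. Otherwise the chain would close up and exhaust $S$, giving $l=l'=j_1$.

Write $y_r=z_{j_r}$, and let $\bm\eta$ collect the remaining coordinates in $S$. With $Q=\sum_{r<k}y_{r+1}\partial_{y_r}$, we have
\begin{equation}\label{eq:dec}
\begin{aligned}
Y_S&=Q+A\,\partial_{y_k}+R+y_1^{a}G\,\partial_f,\\
Y'_S&=Q+A'\partial_{y_k}+R'+y_1^{a'}G'\partial_{f'} .
\end{aligned}
\end{equation}
Here $R,R'$ are vector fields in $\bm\eta$ alone, and $G,G'$ are positive monomials in $\bm\eta$. The coefficients $A$ and $A'$ are positive multiples of $\eta_l^{b}$ and $\eta_{l'}^{b'}$. We call the last term in each line its \emph{singular term}.

\smallskip
\emph{Step 4: the case $k=1$.} Fix $\bm\eta$ and let $y_1\to0$. Then $\bm\mu$ stays bounded, by Lemma~\ref{lem:conc}(a) and because $A\mu_{j_1}\le\vartheta$. From \eqref{eq:dec},
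\[
[Y_S,Y'_S]=a'y_1^{a'-1}AG'\partial_{f'}-ay_1^{a-1}A'G\,\partial_f+O(1).
\]
Since $a\le a'\le1$, \eqref{eq:mu} gives
\begin{equation}\label{eq:k1}
aA'G\mu_f\le AG'\mu_{f'}+O(y_1^{1-a}).
\end{equation}
Choose $\eta_l=\epsilon\in(0,1)$, and set all other coordinates of $\bm\eta$ equal to one. There are at least three blocks, so $f$ and $l$ lie in different blocks, and $w_{fl}=w_{lj_1}=0$. Consequently $A'G$ does not depend on $\epsilon$, while $AG'=O(\epsilon^b)$.

By Lemma~\ref{lem:conc}(a), $\mu_f$ is bounded away from zero, uniformly for $y_1,\epsilon\in(0,1)$. Likewise, $\mu_{f'}$ is uniformly bounded above. For $f'\ne l$ this again follows from Lemma~\ref{lem:conc}(a). For $f'=l$ it follows from $\bm\mu\cdot Y_S=\vartheta$, because the $l$-component of $Y_S$ involves neither $y_1$ nor $\eta_l$. Letting first $y_1\to0$ and then $\epsilon\to0$ in \eqref{eq:k1} gives a contradiction.

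\smallskip
\emph{Step 5: the case $k\ge2$.} Since $l\ne l'$, we can choose $\bm\eta^0>0$ at which $\tau(\bm0,\cdot)$ is differentiable and the values $A_0=A(\bm\eta^0)$ and $A_0'=A'(\bm\eta^0)$ differ. Let $\bm\mu^0>0$ be the gradient of $\tau(\bm0,\cdot)$ there. Put
\[
E_0=\frac{A_0'Y_S-A_0Y'_S}{A_0'-A_0},\qquad E_1=\frac{Y'_S-Y_S}{A_0'-A_0},\qquad V=\operatorname{ad}_{E_0}^{2k}E_1 ,
\]
where $\operatorname{ad}_EU=[E,U]$. By \eqref{eq:mu}, $\bm\mu\cdot V=0$. We evaluate this identity at $y_r=t^{k+1-r}v_r$ and $\bm\eta=\bm\eta^0$, with $\bm v>0$ fixed and $t\to0$.

Say that a vector field has \emph{order} $\delta$ if the substitution $y_r\mapsto t^{k+1-r}y_r$ multiplies its $\bm\eta$-components by $t^\delta$ and its $y_r$-component by $t^{\delta+k+1-r}$. Orders add under brackets. In \eqref{eq:dec}, the fields $Q$, $A\partial_{y_k}$ and $A'\partial_{y_k}$ have order $-1$, the fields $R$ and $R'$ have order $0$, and the singular terms have orders $ka$ and $ka'$. By Lemma~\ref{lem:conc}(b) and (c), a field $U$ of order $\delta$ with $\bm\eta$-part $U_{\bm\eta}$ satisfies
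\[
\bm\mu\cdot U=t^\delta\big(\bm\mu^0\cdot U_{\bm\eta}(\bm v,\bm\eta^0)+o(1)\big).
\]

Expand $V$ into brackets of $2k+1$ of these pieces. A bracket without singular terms is polynomial in $\bm y$, so it contributes $O(t^{-k})$ by Lemma~\ref{lem:conc}(a). This is $o(t^{ka-2k})$, because $a<1$. Every other bracket has order at least $ka-2k$. Equality holds only when it consists of one singular term with exponent $a$ and $2k$ fields of order $-1$. Those fields have no $\bm\eta$-components. Hence the $\bm\eta$-part of such a bracket involves no derivatives in $\bm\eta$, and can be computed with $\bm\eta=\bm\eta^0$ held fixed.

At $\bm\eta^0$, the parts of $E_0$ and $E_1$ of order $-1$ are $Q$ and $\partial_{y_k}$. Their parts of order $ka$, paired with $\bm\mu^0$, equal $\gamma_0y_1^a$ and $\gamma_1y_1^a$ for some constants $\gamma_0,\gamma_1$. Since $Y_S=E_0+A_0E_1$,
\begin{equation}\label{eq:gam}
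\gamma_0+A_0\gamma_1=G(\bm\eta^0)\mu^0_f>0 .
\end{equation}
We have $\operatorname{ad}_Q^p\partial_{y_k}=(-1)^p\partial_{y_{k-p}}$ for $p<k$, and this bracket vanishes for $p\ge k$. So the singular term contributes only if it is taken from $E_1$ or from the $k$th application of $E_0$. The limit of $t^{2k-ka}\bm\mu\cdot V$ is therefore the value at $\bm y=\bm v$ of
\[
\gamma_1\,Q^{2k}y_1^{a}+(-1)^ka\,\gamma_0\,Q^{k}y_1^{a-1}.
\]
This expression must vanish identically.

The functions $Q^{2k}y_1^a$ and $Q^ky_1^{a-1}$ are homogeneous in the ordinary sense, of the different degrees $a$ and $a-1$. Neither is zero. Indeed, as $k\ge2$ and $0<a<1$, they contain the monomials $y_2^{2k}y_1^{a-2k}$ and $y_2^ky_1^{a-1-k}$, respectively, with non-zero falling factorials as coefficients. Hence $\gamma_0=\gamma_1=0$, which contradicts \eqref{eq:gam}.
\end{proof}

\subsection{Consequences}

Theorem~\ref{thm:main} compares entire functions of the initial state. Sontag's $2r+1$ principle for analytic models with $r$ parameters \cite{Sontag} turns it into a statement about finitely many experiments. We include the short argument, since our parameter set is a union of manifolds of different dimensions.

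\begin{corollary}[Number of experiments]\label{cor:exp}
Let $n\ge3$ and $K=2n(n-2)+1$. Almost every tuple of initial states $(\bm x^1,\dots,\bm x^K)$ has the following property: any two normalized networks with $M_\W(\bm x^\nu)=M_{\W'}(\bm x^\nu)$ for all $\nu$ are equal or are both directed cycles. No tuple of fewer than $n(n-2)$ states has this property.
\end{corollary}

\begin{proof}
Fix the arc sets of two networks. The normalized pairs $(\W,\W')$ with these arc sets and with $M_\W\ne M_{\W'}$ form a manifold $\mathcal P$ of dimension less than $K$. Suppose that $M_\W-M_{\W'}$ vanishes at every $\bm x^\nu$. By analyticity, for each $\nu$ some partial derivative of it in $\bm x$, possibly of order zero, vanishes at $\bm x^\nu$ and has non-zero gradient there. Each of the countably many choices of derivatives defines a submanifold of codimension $K$ in $\mathcal P\times(\R^n_{>0})^K$. Its dimension is less than $nK$, so its projection to $(\R^n_{>0})^K$ has measure zero. Outside the union of these null sets, Theorem~\ref{thm:main} gives the property.

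The normalized networks with all off-diagonal weights positive form a manifold of dimension $n(n-2)$ that contains no directed cycle. By invariance of domain, it admits no continuous injection into a Euclidean space of lower dimension.
\end{proof}

The theorem also shows when the agreement value treats all agents alike.

\begin{corollary}[Symmetries]
Let $\W$ be a normalized network other than a directed cycle. A permutation of the agents leaves $M_\W$ invariant if and only if it leaves $\W$ invariant. In particular, $M_\W$ is a symmetric mean if and only if $w_{ij}=1/(n-1)$ for all $i\ne j$.
\end{corollary}

\begin{proof}
Permuting the arguments of $M_\W$ gives the consensus function of the relabeled network. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

In this paper we showed that the agreement value of the polynomial protocol, as a function of the initial state, determines a normalized, strongly connected network without self-loops. The only ambiguity is among the directed cycles, which are exactly the normalized networks on which the protocol is linear. Undirected networks on at least three nodes are determined within their class for arbitrary positive weights.

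Two questions remain open. We have not treated directed networks with non-normalized weights, where the homogeneity and concavity used in Section~\ref{sec:bdry} are no longer available. Also, all our statements assume exact measurements, and we have not estimated how the reconstruction degrades under noise.

\end{document}
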